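\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Log-linear embeddings are universal encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Provable algorithms for representation learning usually assume a particular generative model. We show that for bag-of-words data no particular model is needed. Let documents over $M$ words come from an arbitrary latent variable model, and fit $K$-dimensional unit word vectors with the usual nonconvex log-linear objective. We prove that \emph{every local maximum} is a universal encoder. From the average of a document's word vectors one can read off every other average of bounded word features, of any width, with mean squared error $O(\log M/K)$ and by an $O(\sqrt K)$-Lipschitz map. So whenever a model has a good one-layer encoder, a representation that is nearly as informative can be learned in polynomial time, from a number of unlabeled documents nearly linear in $M$.

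We also determine the limits of this phenomenon: (i) the Lipschitz constant is optimal and the dimension is optimal up to a logarithm, whereas linear readouts need dimension $\Omega(M)$; (ii) failure probability $\delta$ on documents of length $T$ can be reached in time $M^{O(1+\log(1/\delta)/\log T)}$, with a matching statistical query lower bound; (iii) the corresponding task for two-layer encoders is cryptographically hard.
\end{abstract}

\section{Introduction}

Arora and Risteski~\cite{AR17} proposed judging representation learning by whether it yields an \emph{encoder}, a map that recovers the latent representation $h$ from a datapoint generated from $h$. They gave encoders for two models of bag-of-words data, and showed that encoders can work on documents far too short for nearest neighbors. Both encoders average a vector over the words of the document and then apply a simple function. To obtain either one, however, they first need the parameters of the model. For topic models this takes assumptions on the topics and the prior. For log-linear models they assume Gaussian word vectors, and rely on experiments for the claim that nonconvex optimization finds them.

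In practice the same low-dimensional softmax model is fitted to text, ratings and purchases, by local search, with little reason to believe that it is correct. This raises the question of whether a good encoder can be learned merely because one \emph{exists}, with no knowledge of the process behind the data.

We answer yes for one-layer encoders. For every distribution of users, every local maximum of the log-linear objective in dimension $O(\log M/\epsilon^2)$ simulates all one-layer encoders at once, to accuracy $\epsilon$ (Theorem~\ref{t:main}). Local search finds a point with this guarantee in polynomial time from any start. There is no condition on rank, separation, anchor words or the prior, and the fitted model need not be close to the true distribution. To our knowledge, this is the first guarantee of this kind.

The benefits that~\cite{AR17} established in special models then follow in general. Distances between learned representations respect every notion of similarity that an averaging encoder can detect (Section~\ref{s:similar}), and few labels are needed for classification (Section~\ref{s:labels}). Log-linear models with arbitrary bounded word vectors and arbitrary bounded priors can be learned for prediction in polynomial time (Section~\ref{s:loglin}). Sections~\ref{s:conf}, \ref{s:optimal} and~\ref{s:two} show how far the guarantee can be pushed.

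\section{A Framework for Universal Representations}

We keep the goals of~\cite{AR17} and let the generative process be arbitrary. Write $\Delta$ for the set of distributions on a vocabulary of $M\ge2$ words (or movies), and $\nu$ for the uniform distribution. Unmarked norms are Euclidean.

\medskip
\noindent{\sc framework}\\
{\em A \emph{user} is a pair $(h,p)$ drawn from an unknown distribution, where the latent representation $h$ lies in a metric space and $p\in\Delta$. The user emits $T$ independent words from $p$. Their empirical distribution $x\in\Delta$ is the \emph{document}. The learner sees only documents, from independent users.}
\medskip

We allow $T=\infty$, meaning $x=p$. Our bounds involve the quantity
$$I=\E\,\KL(p\|\nu)\le\log M .$$
Given vectors $U_1,\dots,U_M$ in a Euclidean space of any dimension, write $Ux=\sum_i x_iU_i$. We call $U$ \emph{bounded} if every $\|U_i\|\le1$. For bounded $U$,
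\begin{equation}\label{e:noise}
\|Uv\|\le\|v\|_1,\qquad \E\big[\|Ux-Up\|^2\mid p\big]\le 1/T .
\end{equation}
A \emph{one-layer encoder} is a map $x\mapsto\rho(Ux)$ with $U$ bounded and $\rho$ Lipschitz. ``One layer'' refers to the single round of averaging. The \emph{readout} $\rho$ may be a deep network, or a function that is hard to compute.

\begin{defn}[Universal encoder]
A bounded $W$ with columns in $\R^K$ is \emph{$(\epsilon,\Lambda)$-universal} for a model and a length $T$ if there is a map $Q:\R^K\to\Delta$ with $\|Q(a)-Q(a')\|_1\le\Lambda\|a-a'\|$ such that
$$\E\,\|U\,Q(Wx)-Up\|^2\le\epsilon^2\qquad\text{for every bounded }U .$$
\end{defn}

The representation of $x$ is $Wx$. The name is justified by the next observation.

\begin{prop}\label{p:simulate}
Let $W$ be $(\epsilon,\Lambda)$-universal and $T\ge1/\epsilon^2$. Suppose some one-layer encoder with an $L$-Lipschitz readout recovers $h$ with root mean square error $\gamma$. Then an $L\Lambda$-Lipschitz function of $Wx$ recovers $h$ with root mean square error at most $\gamma+2L\epsilon$.
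\end{prop}
\begin{proof}
Use $a\mapsto\rho(UQ(a))$. By \eqref{e:noise}, $\E\|UQ(Wx)-Ux\|^2\le(2\epsilon)^2$.
\end{proof}

\noindent{\em Note:} The Lipschitz condition is what makes universality a learning problem. A list of $1/\epsilon^2$ words from the document also estimates every $Up$, but two such lists from one user look unrelated. Suppose the words are pairs $(i,\pm1)$, and the two classes of users are uniform on $\{(i,v_i)\}_i$ and $\{(i,-v_i)\}_i$ for a random sign vector $v$. Two documents with no common index $i$ have the same law whether or not their classes agree. As in~\cite{AR17}, no similarity measure fixed in advance works for $T\ll\sqrt M$.

\subsection{Relation to other guarantees for representation learning}

{\bf Latent variable models.} Kleinberg and Sandler~\cite{KS04} and Arora et al.~\cite{AGKMM16} infer the latent variables of well-conditioned linear models. Analyses of contrastive and reconstruction objectives~\cite{TKH21,LLSZ21} show that representations of near-optimal loss expose the posterior in such models. They leave open how to find these representations.

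{\bf Spectral methods} use the top eigenvectors of a co-occurrence operator~\cite{HWGM21}, and are minimax optimal for linear readouts of a natural class of tasks~\cite{JEM23}. They need the spectrum to decay. Without decay, linear readouts need dimension $\Omega(M)$ (Theorem~\ref{t:lower}).

{\bf Softmax models.} The closest guarantee is that of Saunshi, Malladi and Arora~\cite{SMA21}, who study tasks that are bounded linear functions of the next-word distribution. They either assume that the task lies in the span of the word vectors, or pay for the excess cross-entropy of the model, which need not be small in low dimension. The recent analysis of Wang~\cite{W26} also assumes small prediction loss. Our Lemma~\ref{l:key}, with $x$ taken to be the next-word distribution and context vectors chosen freely, shows that the predicted distribution solves all such tasks with neither condition.

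{\bf Assumption-free approaches.} Hazan and Ma~\cite{HM16} ask a representation to reconstruct its input. Arora and Risteski object that this amounts to compression and does not discard noise. A universal encoder lies between the two views. It needs no model, but it preserves only what averaging can measure, and its dimension does not grow with the document.

\subsubsection{Related techniques}

That $O(\log M/\epsilon^2)$ suitably chosen tests can stand in for all tests is a theme of weak regularity, boosting and private data release~\cite{FK99,TTV09,HR10}. B{\l}asiok et al.~\cite{BGHKN24} derive a conclusion of this type for global loss minimizers, for most network sizes. We need it at every local maximum, in a prescribed dimension.

Our main tool is the random tangent direction of Mei, Misiakiewicz, Montanari and Oliveira~\cite{MMMO17}. They used it to compare local maxima of a rank-constrained semidefinite program, which is linear in the Gram matrix, with its optimum. Here the objective is nonlinear in the Gram matrix. We move each document vector along with the word vectors and control the resulting curvature. Section~\ref{s:conf} borrows certified moment bounds from sum-of-squares clustering~\cite{HL18,KSS18}, and its lower bound adapts the planted constraint satisfaction problems of~\cite{FPV15}.

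\subsection{Clarification of what is learned}

Unlabeled data cannot determine $h$ itself, since renaming the latent values leaves the data unchanged. We learn $W$ and $Q$. Proposition~\ref{p:simulate} says that $h$ is approximately a Lipschitz function of $Wx$, and identifying that function takes labels. Our errors are averaged over users, which is unavoidable because very rare users never appear in training. Markov's inequality converts them to statements that hold with a given probability, as in~\cite{AR17}.

\section{Generative models}

We make no use of the two models of~\cite{AR17} in learning, but they are helpful examples.

\subsection{Linear models}\label{s:linear}

Here $p=Ah$ for an $M\times k$ topic matrix $A$. The condition of~\cite{AGKMM16} is that $A$ has a left inverse $A^+$ with entries in $[-\lambda,\lambda]$. Then $x\mapsto A^+x$ is a one-layer encoder with $L=\lambda\sqrt k$, whatever the prior on $h$.

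Often $L$ is much smaller. In the example that separates encoders from nearest neighbors in~\cite{AR17}, each user likes one genre, and a constant fraction of each genre is unique to it. Map each unique movie to the indicator vector of its genre, and all other movies to $0$. This gives $L=O(1)$ for any number of genres.

\subsection{Log-linear models}

Here $p_i\propto\exp\ip{U_i}{h}$. After rescaling we take $U$ bounded and $\|h\|\le B$. The average $Ux$ is a sufficient statistic for $h$, so it carries everything that any encoder could use. We allow any word vectors, any dimension and any prior.

\section{Efficient and provable learning of universal encoders}

\subsection{The objective}

Let $W$ have unit columns $W_1,\dots,W_M\in\R^K$. For $\theta\in\R^M$ put $Z(\theta)=\frac1M\sum_ie^{\theta_i}$, so that $\nabla\log Z=\softmax$. Define
$$\ell(W,z;x)=\ip{z}{Wx}-\log Z(W^{\top}z)-\frac{\|z\|^2}{2K},\qquad J(W)=\hE\,\max_{z\in\R^K}\ell(W,z;x),$$
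where $\hE$ averages over the training documents. Up to a constant, $\ell$ is the log-likelihood per word of the log-linear model, with a ridge penalty on the document vector $z$. Thus $J$ is the bag-of-words paragraph vector objective~\cite{LM14}, with a full softmax and normalized word vectors.

The inner problem is strongly concave. It depends on $x$ only through $a=Wx$, and makes sense for every $a\in\R^K$. Let $z$ be its maximizer and set $Q_W(a)=q=\softmax(W^\top z)$. The optimality condition is
\begin{equation}\label{e:stat}
z=K(a-Wq).
\end{equation}
We will often use that if $q=\softmax(\theta)$ and $q'=\softmax(\theta')$, then by Pinsker's inequality
\begin{equation}\label{e:pinsker}
\|q-q'\|_1^2\le\KL(q\|q')+\KL(q'\|q)=\ip{\theta-\theta'}{q-q'}.
\end{equation}

\begin{lem}\label{l:basic}
For every $W$ with unit columns,\\
(i) $Q_W$ is $(\sqrt K/2)$-Lipschitz from $\ell_2$ to $\ell_1$.\\
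(ii) For all $x,p\in\Delta$, the maximizer $z$ satisfies
$$\frac{\|z\|^2}{2K}\le\ell(W,z;x)\le\KL(p\|\nu)+\frac K2\|W(x-p)\|^2 .$$
In particular $0\le J(W)\le\log M$.
\end{lem}
\begin{proof}
By \eqref{e:pinsker} and \eqref{e:stat},
$$\|q-q'\|_1^2\le\ip{z-z'}{W(q-q')}=\ip{z-z'}{a-a'}-\frac{\|z-z'\|^2}K\le\frac K4\|a-a'\|^2,$$
which is (i). Substituting \eqref{e:stat} gives $\ell(W,z;x)=\KL(q\|\nu)+\|z\|^2/(2K)$, hence the lower bound in (ii). The Gibbs inequality $\log Z(\theta)\ge\ip\theta p-\KL(p\|\nu)$ gives
$\ell\le\KL(p\|\nu)+\ip z{W(x-p)}-\|z\|^2/(2K)$, hence the upper bound. For the last claim take $p=x$.
\end{proof}

\subsection{Every local maximum is universal}

The function $J$ is smooth on a product of $M$ spheres. Following~\cite{MMMO17}, call $W$ \emph{$\tau$-concave} if every geodesic $W(t)$ with $W(0)=W$ satisfies
$$\frac{d^2}{dt^2}J(W(t))\Big|_{t=0}\le\tau\sum_i\|W_i'(0)\|^2 .$$
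Every local maximum is $0$-concave. Our main result is the following.

\begin{thm}\label{t:main}
There is an absolute constant $C$ such that the following holds for every model and all $\epsilon,\delta\in(0,\frac12)$. Suppose we train on $N$ unlabeled documents of length $T$, where
$$K\ge\max\{2,\,I/\epsilon^2\},\qquad T\ge1/\epsilon^2,\qquad N\ge\frac{CMK}{\epsilon^2}\log\frac{K}{\epsilon\delta}.$$
(i) With probability at least $1-\delta$, every $(\epsilon^2/M)$-concave point $W$ of $J$ is $(C\epsilon,\sqrt K/2)$-universal, with $Q=Q_W$.\\
(ii) From any starting point, second-order local search finds such a point in time $\mathrm{poly}(M,N,K,1/\epsilon)$.
\end{thm}

The choice $K=\lceil\log M/\epsilon^2\rceil$ is always allowed, so the learner needs to know nothing about the model. The theorem follows from the next lemma by uniform convergence and a smoothness estimate, both given in Appendix~\ref{a:main}. The lemma is deterministic, and holds with $\hE$ replaced by any distribution on $\Delta$.

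\begin{lem}\label{l:key}
If $K\ge2$ and $W$ is $\tau$-concave, then for every bounded $U$,
$$\hE\,\big\|U\big(x-Q_W(Wx)\big)\big\|^2\le\frac{8\,(4J(W)+\tau M)}{K}.$$
\end{lem}

The intuition is as follows. If the fitted model mispredicts some word feature $u$, we can raise the likelihood by storing $u$ in a new coordinate. No coordinate is free, so we store it along a random direction. This disturbs the information already stored, but that information is at most $\log M$ nats per word, and a random direction meets only a $1/K$ share of it. At a local maximum the gain cannot exceed this cost.

\begin{proof}
Adding a coordinate to $U$ can only increase the left side, so assume $\|U_i\|=1$ for all $i$. For a document $x$ let $z$ be the maximizer, $q=Q_W(Wx)$ and $r=x-q$. By \eqref{e:stat}, $Wr=z/K$.

Fix $u\in\R^M$ and $g\in\R^K$. Let $P_i$ be the projection orthogonal to $W_i$, and let $W(t)$ be the geodesic with
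$$W_i'(0)=u_iP_ig,\qquad\text{so that}\qquad W_i''(0)=-u_i^2\|P_ig\|^2\,W_i .$$
Move each document vector along $z(t)=z+t\eta g$, where $\eta=(K-1)\ip ur/2$ depends on the document but not on $g$. We have $J(W(t))\ge\hE\,\ell(W(t),z(t);x)$, with equality at $t=0$. The second derivatives at $0$ therefore satisfy $J''\ge\hE\,\ell''$.

The logits $\theta_i(t)=\ip{W_i(t)}{z(t)}$ have, at $t=0$,
$$\theta_i'=\ip{g}{u_iP_iz+\eta W_i},\qquad \theta_i''=\|P_ig\|^2\big(2\eta u_i-u_i^2\ip{W_i}z\big).$$
Since $\ell=\ip\theta x-\log Z(\theta)-\|z\|^2/(2K)$,
$$\ell''=\ip{\theta''}{r}-\mathrm{Var}_{i\sim q}(\theta_i')-\eta^2\|g\|^2/K .$$
Now let $g$ be a standard Gaussian. Then $\E_g\|P_ig\|^2=K-1$. As $P_iz$ is orthogonal to $W_i$, we also have $\E_g(\theta_i')^2\le u_i^2\|z\|^2+\eta^2$. Bounding the variance by the second moment,
\begin{align*}
\E_g\,\ell''&\ge2(K-1)\eta\ip ur-2\eta^2-(K-1)\sum_ir_iu_i^2\ip{W_i}z-\|z\|^2\sum_iq_iu_i^2\\
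&=\frac{(K-1)^2}2\ip ur^2-(K-1)\sum_ir_iu_i^2\ip{W_i}z-\|z\|^2\sum_iq_iu_i^2 .
\end{align*}
Sum this over the rows $u$ of the matrix $U$. Since $\sum_uu_i^2=1$ for each $i$, the right side becomes
$$\frac{(K-1)^2}2\|Ur\|^2-(K-1)\ip{Wr}z-\|z\|^2\ \ge\ \frac{(K-1)^2}2\|Ur\|^2-2\|z\|^2 .$$
On the other hand, $\tau$-concavity gives $\sum_u\E_gJ''\le\tau M(K-1)$, and Lemma~\ref{l:basic} gives $\hE\|z\|^2\le2KJ(W)$. Hence
$$\frac{(K-1)^2}2\,\hE\|Ur\|^2\le K\,(4J(W)+\tau M).$$
The claim follows from $K-1\ge K/2$.
\end{proof}

\subsection{Encoders with high confidence}\label{s:conf}

Some encoders use many features and need all of them to be accurate at once. The thresholded topic encoder of~\cite{AGKMM16} is an example. To simulate these we need a small failure probability for each feature. We state the requirement directly for the composite map $x\mapsto Q(Wx)$, and allow that map to take any form.

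\begin{defn}[Denoiser]
A map $D$ from documents to $\Delta$ is an \emph{$(\epsilon,\delta)$-denoiser} if\\
(i) $\Pr[\,|\ip u{D(x)-p}|>\epsilon\,]\le\delta$ for every $u\in[-1,1]^M$, and\\
(ii) $\Pr[\,\|D(x)-D(x')\|_1>\epsilon\,]\le\delta$ for two independent documents of the same user.
\end{defn}

In a linear model, (i) gives $\|A^+D(x)-h\|_\infty\le\lambda\epsilon$ with probability $1-k\delta$. Theorem~\ref{t:main} and Markov's inequality give a denoiser at length $\mathrm{poly}(1/\epsilon,1/\delta)\log M$. More computation allows shorter documents.

\begin{thm}\label{t:sos}
Let $\epsilon,\delta\in(0,\frac12)$, let $t\ge2$ be even, and let $T\ge144\,t^3\delta^{-4/t}\epsilon^{-6}\log^2M$. For every model, an $(\epsilon,\delta)$-denoiser can be learned with probability $0.99$, and evaluated, using $(M/\epsilon)^{O(t)}\delta^{-O(1)}$ time and unlabeled documents.
\end{thm}

For constant $\epsilon$ and $\mathrm{polylog}(M/\delta)\le T\le M$, the time is $M^{O(1+\log(1/\delta)/\log T)}$. This exponent is the right one for statistical query algorithms~\cite{K98}. Such an algorithm asks for expectations of $[-1,1]$-valued functions of the data, and receives them up to an additive tolerance.

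\begin{thm}\label{t:sq}
Let $M=2n$ be sufficiently large and $4\le T\le n^{1/50}$. Suppose that
$d=\lfloor\log(1/(20\delta))/\log(8T^2)\rfloor$ satisfies $1\le d\le T$. Any statistical query algorithm that, for every model, outputs a $(\frac14,\delta)$-denoiser with probability $\frac12$ must make more than $\exp(n^{1/4})$ queries or use tolerance below $2n^{-d/10}$. This holds even if the queries may depend on $p$ itself.
\end{thm}

The proofs are in Appendices~\ref{a:sos} and~\ref{a:sq}.

\section{The power and limits of universal encoders}

\subsection{One metric for all notions of similarity}\label{s:similar}

A guiding principle of~\cite{AR17} is that high-level similarity should become distance between representations. A universal encoder achieves this for all averaging encoders together, including those with unbounded weights.

\medskip\noindent{\bf Setup:} Let $W$ be $(\epsilon,\Lambda)$-universal, let $\xi=\epsilon/\Lambda$, and let $\delta\in(0,1)$.

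\begin{thm}\label{t:similar}
In this setup,\\
(i) If $\|p-p'\|_1\le\xi/2$, then independent documents from $p$ and $p'$ satisfy $\|Wx-Wx'\|\le\xi$ with probability at least $1-8/(T\xi^2)$.\\
(ii) For every bounded $U$ there is a set $G$ of user--document pairs, of probability at least $1-\delta$, such that any two members of $G$ with $\|Wx-Wx'\|\le2\xi$ have $\|Up-Up'\|\le4\epsilon/\sqrt\delta$.\\
(iii) Let $U$ be arbitrary, let $\sigma>0$ satisfy $\E\sum_ip_i\|U_i-Up\|^2\le\sigma^2$, and let $\delta\ge6\epsilon$. Then (ii) holds with the bound $9\sigma\sqrt\epsilon/\delta$.
\end{thm}

With Theorem~\ref{t:main}, part (i) takes effect at length $O(\log M/\epsilon^4)$. Parts (ii) and (iii) exclude \emph{all} false matches within $G$, however large the database. Part (iii) depends only on the sampling noise of $Ux$, whose root mean square is at most $\sigma/\sqrt T$. It applies, for instance, to the coordinates of a manifold of arbitrary diameter.

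\begin{proof}
By \eqref{e:noise}, $\E\|W(x-p)-W(x'-p')\|^2\le2/T$, and (i) follows from Markov's inequality. For (ii) let $G$ be the event $\|UQ(Wx)-Up\|\le\epsilon/\sqrt\delta$. Two members at distance at most $2\xi$ have $\|Up-Up'\|\le2\epsilon/\sqrt\delta+2\Lambda\xi$.

For (iii) put $s=\sigma/\sqrt\epsilon$, and let $\phi$ be the feature map of the Gaussian kernel:
$\ip{\phi(a)}{\phi(b)}=e^{-\|a-b\|^2/(2s^2)}$. The vectors $V_i=\phi(U_i)$ are bounded. The second derivative of $\phi$ in direction $v$ has norm $\sqrt3\|v\|^2/s^2$. Expanding around $Up$, the linear terms average to zero, so
$$\|Vp-\phi(Up)\|\le s^{-2}\sum_ip_i\|U_i-Up\|^2 .$$
Hence $\E\|VQ(Wx)-\phi(Up)\|\le2\epsilon$. Let $G$ be the event that this norm is at most $2\epsilon/\delta$. Two members at distance at most $2\xi$ have $\|\phi(Up)-\phi(Up')\|\le6\epsilon/\delta\le1$. With $y=\|Up-Up'\|^2/(2s^2)$, this reads $2-2e^{-y}\le(6\epsilon/\delta)^2\le1$. It forces $y\le\log2$, and on that range $y\le2-2e^{-y}$. So $\|Up-Up'\|\le6\sqrt2\,s\epsilon/\delta$.
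\end{proof}

\subsection{Semi-supervised learning}\label{s:labels}

\noindent{\bf Setup:} Keep the notation above, with $T\ge16/(\xi^2\delta)$. Each user has a label. Assume that for some unknown bounded $U$, users with different labels have $\|Up-Up'\|>4\epsilon/\sqrt\delta$. Let $R$ be the number of $\ell_1$-balls of radius $\xi/4$ needed to cover the possible values of $p$. For example, $R\le k^s$ if users are determined by $s$ out of $k$ genres.

\begin{thm}
Given $W$ and unlabeled documents, $O(R/\delta^2)$ labeled documents suffice to classify with expected error at most $7\delta$.
\end{thm}
\begin{proof}
Draw $n_0=\lceil R/\delta\rceil$ unlabeled landmarks, and divide documents into cells by their nearest landmark in the distance $\|Wx-Wx'\|$. Draw $n=\lceil n_0/\delta\rceil$ labeled documents. In each cell, predict the label of the first one to land there.

Call a document \emph{accurate} if $\|W(x-p)\|\le\xi/4$. This fails with probability at most $\delta$. Assign each $p$ to one ball. Two accurate documents from the same ball are within $\xi$. If $m_j$ is the probability of being accurate and from ball $j$, a fresh document is farther than $\xi$ from all landmarks with probability at most
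$$\delta+\sum_jm_j(1-m_j)^{n_0}\le\delta+R/n_0\le2\delta .$$
Call a user--document pair \emph{typical} if it lies in the set $G$ of Theorem~\ref{t:similar}(ii) and is within $\xi$ of its landmark. Typical pairs in a cell share a label. The test pair is atypical with probability at most $3\delta$. The same bound holds for the first labeled pair in its cell, which has the same law given the cell. Finally, that cell has no labeled document with probability at most $n_0/n\le\delta$.
\end{proof}

\subsection{Learning arbitrary log-linear models}\label{s:loglin}

When the data are close to log-linear, every local maximum predicts the user's whole distribution.

\begin{thm}
Let $W$ have unit columns and be $(\epsilon,\sqrt K/2)$-universal with $Q=Q_W$. Let $U$ be bounded, assign to each user any vector $h$ with $\|h\|\le B$, and let $p^*=\softmax(U^\top h)$. Then
$$\E\,\KL\big(p\,\|\,Q_W(Wx)\big)\le\E\,\KL(p\|p^*)+B\epsilon+\frac K{4T}.$$
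\end{thm}
\begin{proof}
The function $\theta\mapsto\KL(p\|\softmax(\theta))$ is convex, with gradient $\softmax(\theta)-p$. With $q=Q_W(Wx)$, it follows that
$$\KL(p\|q)-\KL(p\|p^*)\le\ip z{W(q-p)}+\ip h{U(p-q)}.$$
By \eqref{e:stat} the first term is $\ip z{W(x-p)}-\|z\|^2/K\le K\|W(x-p)\|^2/4$. Take expectations, and use \eqref{e:noise} and universality.
\end{proof}

In a log-linear model $p=p^*$. For $B\ge1$ we therefore reach expected divergence $\gamma<1$ in polynomial time, with $K=O(B^2\log M/\gamma^2)$ and $T=O(B^2\log M/\gamma^3)$. The true dimension does not appear.

\subsection{Separation from linear readouts, and optimality}\label{s:optimal}

Theorem~\ref{t:main} gives $K=O(\log M/\epsilon^2)$ and $\Lambda=O(\sqrt{\log M}/\epsilon)$. Both are essentially necessary, even for scalar features.

\begin{thm}\label{t:lower}
There is a constant $c>0$ such that for $M^{-1/4}\le\epsilon\le c$, each of the following holds in some model. In each case, assume that for every $u\in\{\pm1\}^M$ some readout of the stated kind predicts $\ip up$ with root mean square error at most $\epsilon$.\\
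(i) For affine readouts of any representation $f(x)\in\R^K$, we must have $K\ge(1-\epsilon^2)M-1$.\\
(ii) For $\Lambda$-Lipschitz readouts of any representation $f(x)$ in the unit ball of $\R^K$, we must have $K\log(1+2\Lambda/\epsilon)\ge c\log M/\epsilon^2$.\\
(iii) For $\Lambda$-Lipschitz readouts of $Wp$, with $W$ bounded and of any dimension, we must have $\Lambda\ge c\sqrt{\log M}/\epsilon$.
\end{thm}

The proof is in Appendix~\ref{a:lower}. Part (i) applies to linear classifiers on top of any embedding, spectral or otherwise. At constant accuracy, the softmax readout reduces the dimension exponentially.

\subsection{Two layers of averaging are hard}\label{s:two}

A \emph{two-layer} encoder averages twice, and the word features in the second round may depend on the result of the first. We show that such encoders cannot be matched efficiently below the birthday bound $T\approx\sqrt M$. We use the learning parity with noise (LPN) assumption~\cite{BFKL93}. It says that for a random $S\in\F_2^k$, no polynomial-time algorithm distinguishes samples $(a,\ip Sa+e)$ from uniform, where $a$ is uniform and $e$ is Bernoulli$(1/10)$.

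\medskip\noindent{\bf Setup:} Let $n=k^c$ for an integer constant $c\ge3$, and draw secrets $S_1,\dots,S_n\in\F_2^k$. The vocabulary is the disjoint union of $[k]\times\F_2$ and $[n]\times\F_2$. A user has a uniform bit $h$, a uniform $a\in\F_2^k$, and independent Bernoulli$(1/10)$ bits $e_1,\dots,e_n$. Half of $p$ is spread uniformly on the words $(j,a_j)$, and half on the words $(y,\ip{S_y}a+e_y+h)$.

A two-layer encoder recovers $h$ with high probability from $O(k\log k)$ words. The first round finds $a$. The second takes the majority of $\sigma+\ip{S_y}a$ over the words $(y,\sigma)$.

\begin{thm}
Assume LPN and let $T\le\sqrt n/10$. No polynomial-time learner can, with probability $0.99$, output an efficiently computable Euclidean representation $f$ and a radius $\xi$ such that\\
(i) two documents of the same user have representations within $\xi$ with probability at least $0.9$, and\\
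(ii) on some set of user--document pairs of probability at least $0.9$, any two with representations within $\xi$ have the same $h$.
\end{thm}
\begin{proof}
By a hybrid argument over $y$, samples $(a,(\ip{S_y}a+e_y)_{y\le n})$ are indistinguishable from uniform. A sample and a bit $h$ define a user, so we can generate documents and run the learner. Then take a fresh sample and independent bits $h,h'$. Generate documents $x,x'$ from the two resulting users, and guess $h=h'$ exactly when $\|f(x)-f(x')\|\le\xi$.

On real samples, if the learner succeeds, the guess is right with probability at least $0.9$ when $h=h'$, and at least $0.8$ otherwise. Overall it is right with probability above $0.84$. On uniform samples, $x$ and $x'$ share an index $y$ with probability at most $T^2/n\le0.01$. Otherwise they are independent of $(h,h')$. The guess is then right with probability at most $0.51$, which contradicts LPN.
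\end{proof}

\section{Conclusion}

For bag-of-words data, the existence of a one-layer encoder is enough to make a comparable representation efficiently learnable. The log-linear objective finds one at every local maximum, whether or not the data are log-linear. High confidence can be bought at a price that is tight for statistical queries, and a second round of averaging makes the problem hard.

The hardness result uses word features that depend on the first layer through a parity. It would be interesting to know which milder forms of dependence, such as attention with moderate weights, still admit efficiently learnable universal encoders.

\newpage
\appendix

\section{Proof of Theorem~\ref{t:main}}\label{a:main}

\begin{proof}
We begin with (i), using two standard facts. The first is the little Grothendieck inequality (see~\cite{N98}): for any bounded random vector $r\in\R^M$ and any bounded $U$,
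\begin{equation}\label{e:groth}
\E\|Ur\|^2\le\frac\pi2\max_{u\in\{\pm1\}^M}\E\ip ur^2 .
\end{equation}
The second is the multiplicative Chernoff bound. If $X\in[0,b]$, then with probability at least $1-2e^{-cN\epsilon^2/b}$, for an absolute $c>0$,
\begin{equation}\label{e:chernoff}
\E X\le2\hE X+\epsilon^2\quad\text{and}\quad\hE X\le2\E X+\epsilon^2 .
\end{equation}

We next check that $q=Q_W(Wx)$ varies slowly with $W$. Let $\Gamma=W^\top W$ and $r=x-q$, so that the logits are $K\Gamma r$ by \eqref{e:stat}. Use primes for a second matrix $W'$ and the same $x$. Since $r-r'=-(q-q')$ and $\Gamma'\succeq0$, \eqref{e:pinsker} gives
$$\|q-q'\|_1^2\le K\ip{(\Gamma-\Gamma')r}{q-q'}+K\ip{\Gamma'(r-r')}{q-q'}\le2K\max_{i,j}|\Gamma_{ij}-\Gamma'_{ij}|\,\|q-q'\|_1 .$$
Thus $\|q-q'\|_1\le4K\max_i\|W_i-W'_i\|$. So there is a net of at most $(9K/\epsilon)^{MK}$ matrices such that every $W$ has a net point $W'$ with $\|q-q'\|_1\le\epsilon$ for all $x$.

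Apply \eqref{e:chernoff} to $\ip u{x-Q_{W'}(W'x)}^2$ and $\ip u{x-p}^2$, for all net points $W'$ and all $u\in\{\pm1\}^M$, with $b=4$. Apply it also to $\KL(p\|\nu)$, with $b=\log M$. By the choice of $N$, all these bounds hold together with probability $1-\delta$. Assume they do.

By \eqref{e:groth} and \eqref{e:noise}, every $W$ has $\hE\|W(x-p)\|^2\le\frac\pi2(2/T+\epsilon^2)\le5\epsilon^2$. Lemma~\ref{l:basic} then gives
$$J(W)\le2I+\epsilon^2+\tfrac52K\epsilon^2\le6K\epsilon^2 .$$
If $W$ is $(\epsilon^2/M)$-concave, Lemma~\ref{l:key} yields $\hE\ip u{x-Q_W(Wx)}^2\le200\epsilon^2$ for all sign vectors $u$. Pass to the net point, apply \eqref{e:chernoff}, and pass back. This gives $\E\ip u{x-Q_W(Wx)}^2=O(\epsilon^2)$. By \eqref{e:groth} the same holds for every bounded $U$, and by \eqref{e:noise} we may replace $Ux$ by $Up$. The Lipschitz bound is Lemma~\ref{l:basic}(i).

We turn to (ii), and first bound the third derivative of $J$ along a unit-speed geodesic. All derivatives of each $W_i(t)$ have norm at most $1$, and the maximizer $z(t)$ has norm at most $2K$ by \eqref{e:stat}. So at $(t,z(t))$, the derivatives of each logit in $(t,z)$ up to order three are $O(K)$. The first three derivatives of $\log Z$ are cumulants under $q$, and are bounded by a constant times the product of the sup norms of their arguments. Hence the first three derivatives of $\ell$ are $O(K^3)$.

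Since the Hessian $\ell_{zz}$ has all eigenvalues at most $-1/K$, the vector $\dot z=-\ell_{zz}^{-1}\ell_{zt}$ has norm $O(K^4)$. Along the curve, $\ell_z$ and its total derivative vanish, so
$$\frac{d^3}{dt^3}\,\ell(W(t),z(t);x)=D^3\ell\,[(1,\dot z),(1,\dot z),(1,\dot z)].$$
Therefore $|J'''|\le H$ for some $H=K^{O(1)}$.

Let $\tau=\epsilon^2/M$. The algorithm computes the top eigenvalue of the Riemannian Hessian. It either certifies that $W$ is $\tau$-concave, or finds a unit direction with $J''\ge\tau/2$. In the second case it chooses the sign so that $J'\ge0$, and moves a distance $\tau/H$. By Taylor's theorem $J$ increases by at least $\tau^3/(12H^2)$. As $0\le J\le\log M$, there are at most $12H^2\tau^{-3}\log M$ steps. Each step solves $N$ smooth strongly concave problems and one eigenvalue problem, and inverse polynomial precision suffices throughout.
\end{proof}

\section{Proof of Theorem~\ref{t:sos}}\label{a:sos}

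\begin{proof}
A degree-$t$ \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $u\in\R^M$ of degree at most $t$, modulo $u_i^2=1$, with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le t/2$. It is described by $M^{O(t)}$ moments in $[-1,1]$. These functionals form a compact convex set $\mathcal P$, over which linear functions can be optimized by semidefinite programming. Evaluation at any sign vector lies in $\mathcal P$.

For $\pE\in\mathcal P$ put $\Phi(r)=\pE\ip ur^t$. Its second derivative in direction $v$ is $t(t-1)\pE[\ip ur^{t-2}\ip uv^2]\ge0$. So $\Phi$ is convex, even, nonnegative and homogeneous, and $|r|_\Phi=\Phi(r)^{1/t}$ is a seminorm. In particular
\begin{equation}\label{e:holder}
|\ip{\nabla\Phi(r)}v|\le t\,|r|_\Phi^{t-1}|v|_\Phi .
\end{equation}
Let $x,x'$ be two documents of one user, let $i_1,\dots,i_T$ be the words of $x$, and let $\sigma_a$ be independent random signs. Jensen's inequality and symmetrization give
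\begin{equation}\label{e:symm}
\E\,\Phi(x-p)\le\E\,\Phi(x-x')\le(2/T)^t\,\E\,\pE\,\E_\sigma\Big(\sum_a\sigma_au_{i_a}\Big)^t\le(4t/T)^{t/2}.
\end{equation}
The last step holds because, modulo $u_i^2=1$, the inner polynomial is the constant $\E(\sum_a\sigma_a)^t\le(tT)^{t/2}$.

\emph{The algorithm.} Set $\alpha=\epsilon\delta^{1/t}/3$ and $\kappa=\alpha^{-t}\log M$. Define
$$D(x)=\arg\min_{q\in\Delta}\ \big\{\KL(q\|\nu)+\kappa\,\Phi(x-q)\big\},$$
and let $F(\pE)$ be the average of the minimum value over the training set. It is an average of minima of affine functions, hence concave. Write $q=D(x)$ and $r=x-q$. Comparing with the choice $q=x$ shows $\kappa\Phi(r)\le\log M$, that is, $|r|_\Phi\le\alpha$. The minimizer is unique and satisfies $q=\softmax(\kappa\nabla\Phi(r))$. By Danskin's theorem, the derivative of $F$ toward another $\pE'\in\mathcal P$ is
\begin{equation}\label{e:gap}
\kappa\,\hE\,[\Phi'(r)-\Phi(r)],
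\end{equation}
where $\Phi'$ is the polynomial belonging to $\pE'$.

Suppose the moments of $\pE$ and $\pE'$ differ by at most $\zeta$, and let $q,q'$ be their outputs on the same $x$. By \eqref{e:pinsker} and monotonicity of $\nabla\Phi'$,
$$\|q-q'\|_1^2\le\kappa\ip{\nabla\Phi(r)-\nabla\Phi'(r)}{q-q'}\le\kappa t2^{t-1}\zeta\,\|q-q'\|_1 .$$
So $D(x)$ and $\nabla F$ are $(M/\alpha)^{O(t)}$-Lipschitz in $\pE$. For a concave function with $\beta$-Lipschitz gradient on a convex set of diameter $b$, the Frank--Wolfe method finds within $O(1+\beta b^2/\gamma)$ steps a point where the derivative toward every feasible point is at most $\gamma$~\cite{J13}. We run it with $\gamma=\log M$. This takes time $(M/\alpha)^{O(t)}=(M/\epsilon)^{O(t)}\delta^{-O(1)}$.

\emph{Accuracy.} In \eqref{e:gap}, take $\pE'$ to be evaluation at a sign vector $u$. We get $\hE\ip u{x-D(x)}^t\le2\alpha^t$. These variables lie in $[0,2^t]$. Take a union bound over $u$ and over a net of $\mathcal P$ of mesh $(\alpha/M)^{O(t)}$. By Hoeffding's inequality and the Lipschitz bound, $(M/\alpha)^{O(t)}$ documents ensure with probability $0.99$ that
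$$\E\ip u{x-D(x)}^t\le3\alpha^t\qquad\text{for all }u\in\{\pm1\}^M .$$
By \eqref{e:symm} and the choice of $T$, also $\E\ip u{x-p}^t\le\alpha^t$. Hence $\E\ip u{D(x)-p}^t\le(3\alpha)^t=\epsilon^t\delta$. This extends to $u\in[-1,1]^M$ by convexity, and Markov's inequality gives property (i).

\emph{Stability.} Now fix the learned $\pE$, and let $q=D(x)$ and $q'=D(x')$, with residuals $r,r'$. Then $q-q'=(x-x')-(r-r')$. By \eqref{e:pinsker}, monotonicity of $\nabla\Phi$ and \eqref{e:holder},
$$\|q-q'\|_1^2\le\kappa\ip{\nabla\Phi(r)-\nabla\Phi(r')}{x-x'}\le\frac{2t\log M}\alpha\,|x-x'|_\Phi .$$
By \eqref{e:symm}, $|x-x'|_\Phi\le2\delta^{-1/t}\sqrt{t/T}$ with probability at least $1-\delta$. For our $T$ the right side is then at most $\epsilon^2$, which is property (ii).
\end{proof}

\section{Proof of Theorem~\ref{t:sq}}\label{a:sq}

\begin{proof}
Let $s$ be a power of two with $4T^2\le s<8T^2$, so that $64\le s\le n^{1/20}$. Let $P$ be a random polynomial of degree less than $d$ over $\F_s$, and put $c_a=(-1)^{\mathrm{Tr}\,P(a)}$ for $a\in\F_s$. These signs are unbiased and $d$-wise independent. Each of the two constant sign patterns has probability at least $\beta=s^{-d}$. Put $\tau=2n^{-d/10}$. Both $\delta$ and $\tau$ are at most $\beta/20$.

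The vocabulary is $[n]\times\{\pm1\}$. For a secret $v\in\{\pm1\}^n$, a user draws independent uniform indices $i_a$ for $a\in\F_s$, and forms the list of words $(i_a,\sigma_a)$ with $\sigma_a=c_av_{i_a}$. The distribution $p$ picks a uniform position of this list. Let $\mu_v$ be the law of the list, and $\mu_0$ the uniform law on lists. Every query can be regarded as a $[-1,1]$-valued function of the list.

We first show that queries reveal little, by the pairwise correlation argument of~\cite{FGRVX17}. Write $\hat c(S)=\E\prod_{a\in S}c_a$. The density of $\mu_v$ with respect to $\mu_0$ is $1+g_v$, where
$$g_v=\sum_{|S|>d}\hat c(S)\prod_{a\in S}\sigma_av_{i_a},\qquad\text{so}\qquad\E_{\mu_0}\,g_vg_{v'}=\sum_{|S|>d}\hat c(S)^2\Big(\frac{\ip v{v'}}n\Big)^{|S|}.$$
By Hoeffding's inequality there is a set of $\lfloor e^{\sqrt n/5}\rfloor$ secrets with $|\ip v{v'}|\le n^{3/4}$ for all distinct pairs. For such pairs $|\E_{\mu_0}g_vg_{v'}|\le\sum_{j>d}(sn^{-1/4})^j\le n^{-d/5}$, while $\E_{\mu_0}g_v^2\le2^s$. Suppose that for $m$ of these secrets a query's mean under $\mu_v$ exceeds its mean under $\mu_0$ by more than $\tau$. By Cauchy--Schwarz,
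$$(m\tau)^2\le m2^s+m^2n^{-d/5},$$
so $m\le2^sn^{d/5}$. The opposite sign is symmetric. Each query thus has at most $\exp(n^{1/10})$ \emph{exceptional} secrets, for which the two means differ by more than $\tau$.

Suppose the algorithm makes at most $\exp(n^{1/4})$ queries of tolerance at least $\tau$. Fix its coins, answer according to $\mu_0$, and let $D$ be its output. From now on, form two documents $x,x'$ from $2T$ \emph{distinct} random positions of a list. Two ordinary documents use distinct positions with probability at least $1/2$, so this at most doubles the probability of any event. Under $\mu_0$, these $x$ and $x'$ are independent and identically distributed. Choose $q_0\in\Delta$ to minimize $\Pr_{\mu_0}[\|D(x)-q_0\|_1>\frac14]$. Add two more queries, namely the probabilities, given the list, of the events
$$E_1:\ \|D(x)-D(x')\|_1>\tfrac14,\qquad E_2:\ \|D(x)-q_0\|_1>\tfrac14 .$$
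A $1-o(1)$ fraction of the secrets are exceptional for no query. For such a $v$ all our answers were valid. We claim that $D$ is not a $(\frac14,\delta)$-denoiser for $\mu_v$.

If it were, then $\Pr_{\mu_v}[E_1]\le2\delta$, and so $\Pr_{\mu_0}[E_1]\le2\delta+\tau$. By independence and the choice of $q_0$, $\Pr_{\mu_0}[E_2]\le2\delta+\tau$. Hence $\Pr_{\mu_v}[E_2]\le2\delta+2\tau$. Let $u(i,\sigma)=\sigma v_i$, so that $\ip up$ is the average of the $c_a$. Choose a sign $b$ with $b\ip u{q_0}\le0$. With probability at least $\beta$ we have $\ip up=b$, and then $|\ip u{D(x)-p}|\ge\frac34$ unless $E_2$ occurs. Accuracy therefore requires $\beta-2\delta-2\tau\le2\delta$, which is false.

Averaging over the coins, there is a secret on which the algorithm succeeds with probability $o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{a:lower}

\begin{proof}
For (i), let $p$ be the point mass at a uniform word. Affine functions of $f$ form a subspace of $\R^M$ of dimension at most $K+1$. A random sign vector has expected squared distance at least $M-K-1$ from this subspace. Hence $\epsilon^2M\ge M-K-1$.

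For (ii), take $n=\lfloor1/(9\epsilon^2)\rfloor$ disjoint blocks of $2^m$ words, where $m=\lfloor\log_2(M/n)\rfloor$. For small $c$ we have $m\ge4$ and $m=\Omega(\log M)$. A user picks an independent uniform word $y_b$ in each block, and $p$ is uniform on these $n$ words.

Let $Y$ be $f(x)$ rounded to an $(\epsilon/\Lambda)$-net of the unit ball. Its entropy satisfies $H(Y)\le K\log_2(1+2\Lambda/\epsilon)$, and every $\ip up$ can be predicted from $Y$ with error $2\epsilon$. Averaging over random signs $u$ and applying Fano's inequality,
\begin{align*}
4\epsilon^2\ \ge\ \E\,\big\|p-\E[p\mid Y]\big\|^2&=\frac1{n^2}\sum_b\E\Big[1-\sum_i\Pr[y_b=i\mid Y]^2\Big]\\
&\ge\frac1{n^2}\sum_b\frac{H(y_b\mid Y)-1}m\ \ge\ \frac1n\Big(\frac34-\frac{H(Y)}{nm}\Big).
\end{align*}
Since $4\epsilon^2<1/(2n)$, we get $H(Y)>nm/4$, as required.

For (iii), the words are pairs $(b,y)$ with $b\in[n]$ and $y\in\{\pm1\}^m$. Here $n\le\sqrt M$ is chosen below, and $m$ is the largest odd integer with $n2^m\le M$. The latent $h\in\R^{n\times m}$ is a standard Gaussian. A word has uniform $b$, and given $b$ its coordinates $y_j$ are independent with means $\tanh h_{bj}$.

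For $v\in\{\pm1\}^{n\times m}$ let $u_v(b,y)=\mathrm{sgn}\ip{v_b}y$. Marginally $y$ is uniform, and $\E[h_{bj}\mid b,y]=\kappa y_j$, where $\kappa=\E[h_{11}\tanh h_{11}]\in(0,1)$. By Khintchine's inequality,
$$\E\big[\ip{u_v}p\ip vh\big]=\kappa\,\E\Big|\sum_jy_j\Big|\ge c_0\sqrt m,\qquad c_0=\kappa/\sqrt2 .$$
Take $n=\lfloor c_0^2/(4\epsilon^2)\rfloor$, and let $F_v(h)=\rho_v(Wp)$ be the prediction for $u_v$. By Cauchy--Schwarz and Gaussian integration by parts,
$$\frac{c_0\sqrt m}2\le c_0\sqrt m-\epsilon\sqrt{nm}\le\E\big[F_v(h)\ip vh\big]=\E\,\partial_vF_v\le\Lambda\,\E\|\partial_v(Wp)\| .$$
Averaged over $v$, the right side is at most $\Lambda\big(\E\sum_{b,j}\|\partial_{bj}(Wp)\|^2\big)^{1/2}$. Now
$$\partial_{bj}(Wp)=\frac1n\,\E\big[W_{(b,y)}\,(y_j-\tanh h_{bj})\mid b,h\big].$$
For fixed $b$ and $h$, the functions $y_j-\tanh h_{bj}$ are orthogonal and have norm at most $1$. Bessel's inequality gives $\sum_j\|\partial_{bj}(Wp)\|^2\le1/n^2$. Summing over $b$, we conclude that $\Lambda\ge c_0\sqrt{nm}/2=\Omega(\sqrt{\log M}/\epsilon)$.
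\end{proof}

\end{document}
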